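# Multi-armed Bandit Experiments with Shared Unknown Noise: An All-or-Nothing Frontier

Claude

*Autonomous unpublished manuscript*

## Abstract

Simchi-Levi and Wang showed that a two-armed experiment with regret $R$ estimates the treatment effect with optimal worst-case error about $R^{-1/2}$, whatever the horizon $n$. We determine how far this improves when all arms share one unknown noise law, so that regret-free pulls of the best arm reveal the noise. Suppose that rewards lie on a grid of mesh $1/k$ and that the best of $K$ arms leads by at least $1/2$. Suppose also that every nonzero grid shift moves the noise law by at least $1/N$ in squared Hellinger distance, where $N\ge1024$. For budgets from order $K\log n$ up to $n/5$, the minimax error has a threshold at

$$R^*=K\min\Big\{k^2,\ N+\min\big\{(kN^2/n)^{4/3},\ N(kN/n)^{7/5}\big\}\Big\}.$$

A constant factor below $R^*$, the error is of order $\sqrt{K/R}$. A polylogarithmic factor above $R^*$, all treatment effects are recovered exactly with high probability. The design knows neither the noise law nor $N$. For real-valued rewards with shared noise, we prove a corresponding error bound at any chosen resolution.

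## 1 Introduction

A multi-armed bandit (MAB) experiment must treat its participants well and also measure the average treatment effect (ATE). Simchi-Levi and Wang (2023) proved that these goals conflict. For well-separated arms, the worst-case product of the estimation error and the square root of the regret is at least a constant, and this is attainable up to logarithms. Once the regret is fixed, the horizon drops out of this trade-off.

Consider, however, a platform testing a change that adds the same unknown delay to every request. Response times are finely recorded and have an irregular distribution. The slower version is shown to few users, while the faster version supplies a very large sample at no regret. That sample describes the irregularities, and a few observations of the slower version may then show exactly how far they have moved.

The lower bound of Simchi-Levi and Wang concerns the worst noise law, so it does not exclude such a gain. But an experimenter who is not told the law has to learn it during the experiment. This paper asks *how much regret is needed to exploit an arbitrary unknown noise law, and how much of the work the free pulls can do.*

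### 1.1 Preliminaries

There are $K\ge2$ arms and $n$ experimental units. Arm $a$ gives independent rewards in $[-1,1]$ with mean $\mu_a$, and $\Delta^{(a,b)}=\mu_a-\mu_b$. A design consists of a possibly randomized policy and estimators $\hat\Delta^{(a,b)}$. If arm $a$ is pulled $n_a$ times, the regret and the error on an instance $\nu$ are

$$\mathcal R_\nu=\sum_a(\max_b\mu_b-\mu_a)\,\mathbb E n_a,\qquad e_\nu=\max_{a<b}\mathbb E|\hat\Delta^{(a,b)}-\Delta^{(a,b)}|.$$

An instance has *shared noise* if its reward laws are translates of one another. Until Section 3, rewards are also multiples of $1/k$ for a known integer $k$. We multiply observations by $k$, so their laws are integer translates of a mass function $p$, all supported in $\{-k,\dots,k\}$.

Write $H^2(p,q)=\sum(\sqrt p-\sqrt q)^2$. For $0<x\le1$, define

$$h(d)=H^2\big(p,p(\cdot-d)\big),\qquad \omega_\nu(x)=\max\{d\in\mathbb Z_{\ge0}:h(d)<x\}.$$

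**Definition 1.** For $N\ge1$, the class $\mathcal E(k,N)$ consists of the shared-noise grid instances in which the best arm leads every other arm by at least $1/2$ and $h(d)\ge1/N$ for every integer $d\ge1$. The *frontier* $e^*(R)$ is the infimum of $\sup_{\mathcal E(k,N)}e_\nu$ over designs with $\sup_{\mathcal E(k,N)}\mathcal R_\nu\le R$.

If the noise law were known, maximum likelihood would identify all effects on this class, with probability $1-\delta$, from $O(N\log(kK/\delta))$ pulls per arm. Indeed, after $m$ pulls a given wrong shift is at least as likely as the true one with probability at most $e^{-m/(2N)}$. For unknown noise, the relevant quantities are

$$\Psi(N)=N+\min\Big\{\Big(\frac{kN^2}{n}\Big)^{4/3},\ N\Big(\frac{kN}{n}\Big)^{7/5}\Big\},\qquad m^*=\min\{k^2,\Psi(N)\}.$$

Throughout, $\delta\in(0,1/2)$ and $\Lambda=\log(nk/\delta)$. The constants $c,C$, and those hidden in $\lesssim$ and $\asymp$, are absolute. We use these standard facts:

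- $H$ is a metric, and $\mathrm{TV}\le H\le\sqrt{2\,\mathrm{TV}}$.
- $H^2$ is jointly convex, subadditive over products, and at most $\chi^2$.
- For vectors of independent Poisson variables with means $\lambda$ and $\lambda'$, $H^2\le\sum(\sqrt\lambda-\sqrt{\lambda'})^2$.

### 1.2 Contributions and Main Results

First, we locate the threshold of the frontier up to a factor $\Lambda^5$. For $N\ge1024$ and $CK\log n\le R\le n/5$, Corollary 1 states that

$$e^*(R)\asymp\sqrt{K/R}\ \text{ if }R\le cKm^*,\qquad e^*(R)\le6\delta\ \text{ if }R\ge C\Lambda^5Km^*.$$

For example, fix $K$ and $N$, and let $k$ be at most polynomial in $n$. Up to logarithms, exact recovery is then possible precisely when

$$k\lesssim nR^{3/4}.$$

Thus polylogarithmic regret suffices on a grid of mesh $1/n$, and the limit at linear regret is $k\approx n^{7/4}$. A count of coincidences between the two samples would suggest $k\lesssim nR$. Our lower bound shows that this guess is false.

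Second, the design adapts to each shared-noise grid instance. It spends $m$ exploratory pulls per arm, and its error is $O(\sqrt{\Lambda/m})$ with probability $1-\delta$. If $n\ge km$ and $m\ge C\Lambda^5$, the error is also at most $2\omega_\nu(C\Lambda^5/m)/k$. Even with known noise, $m$ observations cannot reliably separate two shifts that differ by $\omega_\nu(c/m)$. In this range, ignorance of the noise therefore costs only a polylogarithmic factor in pulls.

Third, Section 3 removes the grid assumption at the price of smoothing the noise at a chosen resolution.

### 1.3 Related Work

**Regret and inference in MABs.** Erraqabi et al. (2017) and Lin et al. (2026) optimize combinations of reward and estimation error. Ma et al. (2026) extend the trade-off of Simchi-Levi and Wang (2023) to confidence intervals and structured bandits, under Gaussian noise of known scale. Kleinberg et al. (2013) observed that specified noise laws with atoms or sharp peaks permit smaller confidence radii in bandit algorithms. Our question is the cost of finding such features without being told about them.

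**Adaptive location estimation.** For a fixed regular density, a two-sample shift can be estimated as efficiently as if the density were known (Stein 1956, Beran 1974). Athey et al. (2023) apply this to randomized experiments. Those results are asymptotic and concern the root-$n$ rate. The benchmark $\omega_\nu$ is the Hellinger modulus of Donoho and Liu (1991). Compton and Valiant (2025) study its attainability from one sample, with positive results under shape constraints. Gupta et al. (2022, 2023) prove finite-sample bounds for known or symmetric laws, and we borrow their use of Gaussian smoothing in Section 3.

**Distribution testing.** Coincidence statistics, and the use of heavy elements to hide light ones, go back to Batu et al. (2013). Normalization by a pilot sample follows Diakonikolas and Kane (2016). Bhattacharya and Valiant (2015) and Gerber and Polyanskiy (2024) study unequal sample sizes without a shift structure. At constant distance and equal sample sizes, general closeness testing needs order $k^{2/3}$ samples (Chan et al. 2014). Our bounds give $k^{4/7}$, up to logarithms, for finding a shift. To our knowledge, neither this exponent nor the threshold $\Psi$ has appeared before.

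## 2 MAB Experimental Design for Rewards on a Grid

We first construct noise laws that are informative when known but hard to use when unknown. We then give a design showing that no law is substantially harder.

### 2.1 A Lower Bound and A Necessary Condition

**Theorem 1.** *If $N\ge1024$ and $K\le R\le cKm^*$, then $e^*(R)\gtrsim\sqrt{K/R}$.*

The hard law consists of many blocks. Faint, jagged blocks identify the shift. Heavier, smooth blocks produce accidental coincidences that hide the informative ones. Both are built from the profile

$$w_\ell(j)=\frac2\ell\sin^2\frac{\pi j}{\ell},\qquad 1\le j\le\ell,$$

extended by zero. For $\ell\ge4$, this is a mass function with $w_\ell(\ell)=0$ and $\sum w_\ell^2\le2/\ell$. At least $\ell/4$ sites satisfy $w_\ell(j)\ge1/\ell$, and we call them *central*. The Lipschitz bound on the sine and the triangle inequality give

$$H^2\big(w_\ell,w_\ell(\cdot-s)\big)\le2\pi^2s^2/\ell^2.\tag{1}$$

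**Lemma 1.** *Let $\ell\ge4$ and $r,\varepsilon,\psi\in(0,1]$. With probability $\psi$, let $f=w_\ell$ (a smooth block). Otherwise let $f_j=\varepsilon w_\ell(j)(1+\zeta_j)$, with independent uniform signs $\zeta_j$ (a jagged block). Put $f_0=0$. For $\theta\in\{0,1\}$, let $P_\theta$ be the marginal law of the conditionally independent counts $X_j\sim\mathrm{Poi}(f_j)$ and $Y_j\sim\mathrm{Poi}(rf_{j-\theta})$, $1\le j\le\ell$. Then*

$$H^2(P_0,P_1)\lesssim\frac{r(\psi+\varepsilon)}{\ell^2}+\frac{r\varepsilon^4}{\psi\ell}.$$

*Proof.* Write $w=w_\ell$ and $P_\theta=\psi S_\theta+(1-\psi)Q_\theta$, according to the block type. Let $Q'_\theta$ have the same $X$-marginal as $Q_\theta$, but with independent $Y_j\sim\mathrm{Poi}(r\varepsilon w_{j-\theta})$. Put $P'_\theta=\psi S_\theta+(1-\psi)Q'_\theta$. Convexity and (1) give

$$H^2(P'_0,P'_1)\lesssim r(\psi+\varepsilon)/\ell^2.$$

Also $H^2(P_\theta,P'_\theta)\le\Xi/\psi$, where $\Xi=\sum(Q_\theta-Q'_\theta)^2/S_\theta$. It remains to prove $\Xi\lesssim r\varepsilon^4/\ell$.

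We use the second-moment method of Ingster and Suslina (2003). Poisson mass functions satisfy

$$\sum\mathrm{Poi}(x)\mathrm{Poi}(y)/\mathrm{Poi}(z)=e^{(x-z)(y-z)/z}.$$

Apply this at each site with $w_j>0$, and average over two independent sign vectors. With $t=1+r$, we obtain

$$\Xi=e^{t(1-\varepsilon)^2}\big[\Phi(t,t,t)-\Phi(t,1,1)-\Phi(1,t,1)+\Phi(1,1,1)\big].$$

Here $\beta_j=\varepsilon(1-\varepsilon)w_j$, $\gamma_j=\varepsilon^2w_j$, and

$$\Phi(x,y,z)=\prod_j\big[\cosh(x\beta_j)\cosh(y\beta_j)\cosh(z\gamma_j)+\sinh(x\beta_j)\sinh(y\beta_j)\sinh(z\gamma_j)\big].$$

The power series of $\Phi$ has nonnegative coefficients. In the expression for $\Xi$, the coefficient of $x^iy^jz^l$ is multiplied by $t^{i+j}(t^l-1)+(t^i-1)(t^j-1)$. Convexity gives $t^i-1\le r(2^i-1)$. Treating $l\ge1$ and $l=0$ separately,

$$\Xi\le e^2r\Big(2\big[\Phi(2,2,2)-\Phi(2,2,0)\big]+\big[\Phi(2,0,0)-1\big]^2\Big).$$

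Finally, $\Phi(2,0,0)\le e^{4\varepsilon^2/\ell}$, $\Phi(2,2,0)=\Phi(2,0,0)^2$, and

$$\frac{\Phi(2,2,2)}{\Phi(2,2,0)}\le\exp\sum_j(2\gamma_j^2+8\beta_j^2\gamma_j)\le e^{20\varepsilon^4/\ell}.$$

These bounds give $\Xi\lesssim r\varepsilon^4/\ell$. ∎

**Lemma 2.** *Let $N\ge1024$, and let $m$ be an integer with $1\le m\le\min\{n,cm^*\}$. There are an integer $s\in[ck/\sqrt m,\,k/2]$ and a prior on mass functions $p$ on $\{1,\dots,k\}$, each satisfying $h(d)\ge1/N$ for all $d\ge1$, such that*

$$\mathrm{TV}\Big(\mathbb E\big[p^{\otimes n}\otimes p^{\otimes m}\big],\ \mathbb E\big[p^{\otimes n}\otimes p(\cdot-s)^{\otimes m}\big]\Big)\le\frac14.$$

*Proof.* Choose a small absolute constant $\eta$, and then choose $c$ sufficiently small in terms of $\eta$. Put $s=\lfloor\eta k/\sqrt m\rfloor$. Since $m\le ck^2$, the integer $k$ is large and $s\ge\eta k/(2\sqrt m)$.

If $m\le\eta^2N$, let $p$ be $(1-1/N)w_k$ plus an atom of mass $1/N$ at $k$. The atom ensures $h(d)\ge1/N$. Convexity and (1) give $mh(s)\lesssim\eta^2$, which proves this case.

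*Parameters.* Now assume $m>\eta^2N$, and put $v=n/k$. With $c\le\eta^2/2$, the hypothesis gives

$$m\le2c\min\{(N^2/v)^{4/3},\,N(N/v)^{7/5}\}.\tag{2}$$

This forces $N\ge v$, and hence $m\le2cN^3/v^2$. Let

$$\ell_*=\min\{\sqrt m/(8\eta),\ (m/v)^{1/3}\},\qquad \ell=\lfloor\ell_*\rfloor.$$

Checking both possible values of $\ell_*$ against (2) yields

$$\frac{1024\,m}{N\ell_*^2}\le64\eta^2,\qquad\frac{m^2v^2}{N^4\ell_*}\le(2c)^{3/2}.\tag{3}$$

The first inequality and $m>\eta^2N$ give $\ell\ge4$. Also $s\ell\le k/8$.

*Construction.* Take $\lfloor k/(2s\ell)\rfloor$ disjoint intervals of $s\ell$ integers in $[1,k/2]$. Split each into its residue classes modulo $s$. This gives $B\in[k/(4\ell),k/(2\ell)]$ progressions, each of length $\ell$ and step $s$. On each progression place an independent block from Lemma 1, with

$$r=\frac mn,\qquad\varepsilon=\frac{1024\,n}{NB},\qquad\psi=\frac{\eta^2\ell^2n}{mB}.$$

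By (3) and the definition of $\ell_*$,

$$\psi\le4\eta^2,\qquad\psi B\le\frac n{64},\qquad\varepsilon\le256\psi\le1,\qquad\frac{\varepsilon^4\ell}{\psi^2}\le\frac{Cm^2v^2}{\eta^4N^4\ell}\le1.\tag{4}$$

On the last $\lfloor k/2\rfloor$ sites of $\{1,\dots,k\}$, place the wide profile $10n\,w_{\lfloor k/2\rfloor}$. Call the whole intensity $f$, and set $p=f/\sum f$.

*The shift is hard to detect.* Observe two Poisson processes. The first has intensity $f$, and the second has intensity either $rf$ or $rf(\cdot-s)$. The last site of each block has intensity zero, so the shift keeps every block inside its own progression. The blocks and the wide profile therefore give independent observations under both hypotheses. By Lemma 1, (1) and (4), the two mixtures satisfy

$$H^2\lesssim\frac{Br\psi}{\ell^2}+\frac{ms^2}{k^2}\le2\eta^2.$$

Because of the wide profile, the two processes have at least $n$ and $m$ points respectively, except with probability at most $20e^{-9}<0.003$. Order the points randomly and keep the first $n$ and $m$. The fixed-size mixtures are then at total variation distance at most $C\eta+0.006$.

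*The law identifies every shift.* By Markov's inequality, there are at most $\min\{n,B/2\}$ smooth blocks, except with probability at most $1/64+2\psi$. Condition on such block types. Then $\sum f\le13n$, and the jagged blocks have at least $B\ell/8\ge k/32$ central sites.

Fix $1\le d\le k$ and reveal the signs from right to left. At a central jagged site $x$, the two possible values of $\sqrt{f(x)}$ differ by at least $\sqrt{2\varepsilon/\ell}$. Hence

$$\big(\sqrt{f(x)}-\sqrt{f(x+d)}\big)^2\ge\varepsilon/(2\ell)$$

with conditional probability at least $1/2$. By Hoeffding's inequality, this holds at a quarter or more of these sites for every such $d$, except with probability at most $ke^{-k/256}$. In that case

$$h(d)\ge\frac1{13n}\cdot\frac{B\ell}{32}\cdot\frac{\varepsilon}{2\ell}=\frac{1024}{832N}\ge\frac1N.$$

For $d>k$ we have $h(d)=2$. The exceptional events have total probability at most $1/32$. Conditioning the prior on their complement adds at most $1/16$ to the distance, which remains below $1/4$. ∎

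*Proof of Theorem 1.* Apply Lemma 2 with $m=\min\{n,\lceil4R/(K-1)\rceil\}\le9R/K$, and draw $p$ from the prior. Under hypothesis 0, arm 1 has law $p$ and all other arms have law $p(\cdot+k)$, so their gaps equal 1. Averaged over the prior, some arm $a\ge2$ has $\mathbb E_0n_a\le R/(K-1)$. Thus $\mathbb P_0(n_a>m)\le1/4$. Under hypothesis 1, shift that arm up by $s$. All these instances belong to $\mathcal E(k,N)$.

Let $E$ be the event that $n_a\le m$ and $|\hat\Delta^{(1,a)}-1|<s/(2k)$. Its occurrence can be simulated from $m$ observations of arm $a$ and $n$ draws from $p$, the latter serving all other arms. Lemma 2 gives $\mathbb P_0(E)-\mathbb P_1(E)\le1/4$.

The probabilities of an error of at least $s/(2k)$ under the two hypotheses therefore sum to at least $3/4-\mathbb P_0(E)+\mathbb P_1(E)\ge1/2$. Some instance has error at least $s/(8k)\gtrsim\sqrt{K/R}$. ∎

### 2.2 An Algorithm and A Sufficient Condition

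#### 2.2.1 Algorithm and regret upper bound

The design collects a small sample from every arm and a large reference sample from a good arm. It then tests every candidate shift.

> **Algorithm 1.** Input: $\delta$ and an integer $m$ with $1\le m\le n/(4K)$.
>
> 1. Pull every arm $m$ times.
> 2. Run UCB1 from scratch for $\lceil n/4\rceil$ steps. Let $\hat a$ be the arm pulled at a uniformly random one of these steps.
> 3. Pull $\hat a$ until time $n$. These rewards form the *reference sample*.
> 4. For each $a\ne\hat a$ and each integer $|\theta|\le2k$, subtract $\theta$ from the step 1 observations of arm $a$. Reject $\theta$ if their mean differs from the reference mean by more than $8k\sqrt{\Lambda/m}$, or if a score test of Section 2.2.2 rejects it.
> 5. Let $\hat\theta_a$ be any surviving candidate, or 0 if there is none, and let $\hat\theta_{\hat a}=0$. Output $\hat\Delta^{(a,b)}=(\hat\theta_a-\hat\theta_b)/k$.

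Write $\Delta_a=\max_b\mu_b-\mu_a$. Over at most $n$ steps, UCB1 has regret $O(\sum_{a:\Delta_a>0}\log n/\Delta_a)$ (Auer et al. 2002, Theorem 1). Steps 2 and 3 have the same average expected regret per pull. Consequently,

$$\mathcal R_\nu\le2Km+C\sum_{a:\Delta_a>0}\frac{\log n}{\Delta_a}.\tag{5}$$

#### 2.2.2 Inference for ATE

**Theorem 2.** *On every shared-noise grid instance, with probability at least $1-\delta$, Algorithm 1 satisfies $\max_{a,b}|\hat\Delta^{(a,b)}-\Delta^{(a,b)}|\le32\sqrt{\Lambda/m}$ and*

$$\max_{a,b}|\hat\Delta^{(a,b)}-\Delta^{(a,b)}|\le\frac{2\,\omega_\nu(1/N)}k\quad\text{for every }N\ge1\text{ with }C\Lambda^5\Psi(N)\le m.$$

We now define the score tests. Condition on $\hat a$, and let $p$ be its law. Arm $a$ has law $p(\cdot-\theta_a)$. After a candidate $\theta$ is subtracted, this becomes $p(\cdot-d)$, with $d=\theta_a-\theta$ and $|d|\le4k$.

**Splitting the data.** For a large absolute constant $C_1$, put

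$$G=\lceil C_1\Lambda\rceil,\qquad n_0=\frac n{128G},\qquad m_0=\frac m{16G},\qquad\rho=\frac{m_0}{n_0}\le1.$$

Reserve $\lceil n/8\rceil$ reference observations as a *pilot*. From the remaining data form $G$ disjoint groups. Each group contains three samples with independent Poisson sizes:

- a *training* sample of mean size $n_0$, from the reference arm;
- a *control* sample of mean size $m_0$, from the reference arm;
- a *test* sample of mean size $m_0$, from arm $a$, with $\theta$ subtracted.

If the data run out, skip the score tests. This has probability at most $e^{-m}+e^{-n/8}$ per arm. We analyze the tests with an unlimited supply and add this failure probability at the end.

**Ordering the grid.** For each $d$ with $1\le|d|\le4k$, split $\{-5k,\dots,5k\}$ into residue classes modulo $d$. List each class in steps of $d$, and concatenate the lists as $y_1,\dots,y_{10k+1}$. With the convention $p(y_0)=0$,

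$$p(y_i-d)=p(y_{i-1})\quad\text{for all }i.$$

At the start of a class, both sides are zero. Define

$$f_i=n_0p(y_i),\qquad u_i=f_i+f_{i-1},\qquad g_i=f_i-f_{i-1}.$$

With $0/0=0$, we have

$$\sum_i g_i^2/u_i\ge n_0h(d).\tag{6}$$

**Cells.** Let $\hat u_i$ be $u_i$ computed from the pilot's empirical law. Write $u(I)$ and $\hat u(I)$ for sums over an index interval $I$. Call $i$ *heavy* if $\hat u_i\ge1$. A maximal interval of non-heavy indices is *thin* if $\hat u(I)<1/8$.

Cut every other such maximal interval into *cells* with $1/8\le\hat u(I)\le5/4$. To do so, close a cell as soon as its sum reaches $1/8$, and attach any remainder to the last cell. For $L=1,2,4,\dots$, the *bucket* $L$ consists of the cells with $L\le|I|<2L$. For a cell $I$, let $I^+$ be $I$ together with the preceding index.

**Scores.** In a given group, let $X_i$ be the training count at $y_i$, with $X_0=0$. We use one score for the heavy indices and two for each bucket:

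$$\begin{aligned}
\varphi^{\rm heavy}_i&=(X_i-X_{i-1})/\hat u_i&&\text{for heavy }i,\\
\varphi^{\rm fine}_i&=X_i-X_{i-1}&&\text{for }i\text{ in the bucket},\\
\varphi^{\rm coarse}_i&=\sum_{x\in I^+}X_x\Big(\mathbf 1\{x\ge i\}-\frac{|\{z\in I^+:z\ge i\}|}{|I^+|}\Big)&&\text{for }i\text{ in a cell }I\text{ of the bucket}.
\end{aligned}$$

Each score is zero elsewhere. The fine score looks for coincidences. The coarse score detects the unevenness within cells that could hide them.

Let $Z_i$ be the control count minus the test count at $y_i$, and let $T=\sum_i\varphi_iZ_i$. We reject $\theta$ if, for some $d$ and some score, $T>0$ in at least $3G/4$ groups.

To analyze these tests, condition on the pilot. Define the *strength* of a score by

$$J(\varphi)=\frac{\big(\mathbb E\sum\varphi_ig_i\big)^2}{\mathbb E\sum u_i\varphi_i^2+\operatorname{Var}\big(\sum\varphi_ig_i\big)}.$$

As computed below, the mean in the numerator is nonnegative for all three kinds of score. When $d=\theta_a-\theta$, the $Z_i$ are independent of one another and of $X$, with means $\rho g_i$ and variances $\rho u_i$. The law of total variance and Chebyshev's inequality give

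$$\mathbb P(T\le0)\le\frac1{\rho J(\varphi)}.\tag{7}$$

Call the pilot *accurate* if $|\hat u(I)-u(I)|\le(u(I)+1)/100$ for every $d$ and every index interval $I$. The pilot has at least $16Gn_0$ observations, and there are $O(k^3)$ pairs $(d,I)$. By Bernstein's inequality, it is accurate with probability at least $1-\delta/4$.

**Lemma 3.** *Suppose that the pilot is accurate, $n_0\ge1$, and $h(d)\ge1/N$ with $N\ge1$. Then some score for $d$ has $J(\varphi)\gtrsim n_0/(\Lambda^4\Psi(N))$.*

*Proof.* Accuracy gives $u_i\ge3/4$ and $\hat u_i\asymp u_i$ at heavy indices. It also gives $u(I)\le1/4$ on thin intervals and $1/9\le u(I)\le2$ on cells.

*Heavy indices.* Let $W_0=\sum_{\rm heavy}g_i^2/u_i$. For the heavy score, $\mathbb E\sum\varphi_ig_i\asymp W_0$. Since $\mathbb E(X_i-X_{i-1})^2=g_i^2+u_i$, we have $\mathbb E\sum u_i\varphi_i^2\lesssim W_0+k$. The variance term is at most $2\sum_{\rm heavy} g_i^2u_i/\hat u_i^2\lesssim W_0$. Hence

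$$J(\varphi^{\rm heavy})\gtrsim W_0^2/(W_0+k).\tag{8}$$

*Thin intervals.* The whole list has $\hat u$-sum $2n_0$, so every thin interval adjoins a heavy index $i$. One of $f_i,f_{i-1}$ is then at most $1/4$. This gives $|g_i|\ge u_i-1/2$, and so $g_i^2/u_i\ge1/12$. A thin interval contributes at most $1/4$ to (6), and a heavy index adjoins at most two of them. Together, the thin intervals contribute at most $6W_0$.

*One bucket.* Suppose bucket $L$ has $M\ge1$ cells. Then $ML\lesssim k$ and $M\lesssim n_0$. Let $\bar f_I$ be the average of $f$ on $I^+$. Since $\sum_{I^+}f\in[u(I)/2,u(I)]$, we have $\bar f_I\asymp1/L$. Set

$$D_I=\sum_{i\in I}g_i^2,\qquad V_I=\sum_{x\in I^+}(f_x-\bar f_I)^2.$$

Let $D$ and $V$ be their sums over the bucket, and let $W$ be the bucket's contribution to (6).

For the fine score, $\mathbb E\sum\varphi_ig_i=D$. Because $|g_i|\le u_i\le2$, both terms in the denominator of $J$ are $O(\sum u_i^2)$, summed over the bucket. Also $\sum_{i\in I}u_i^2\le4(V_I+|I^+|\bar f_I^2)$. Thus

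$$J(\varphi^{\rm fine})\gtrsim D^2/(V+M/L).$$

For the coarse score, telescoping gives

$$\sum_{i\in I}\varphi_ig_i=\sum_{x\in I^+}X_x(f_x-\bar f_I),$$

so $\mathbb E\sum\varphi_ig_i=V$. On $I$ we have $|\varphi_i|\le\sum_{I^+}X_x$, a Poisson variable of mean at most 2. Hence $\mathbb E\sum u_i\varphi_i^2\lesssim M$. Each index lies in at most two sets $I^+$, so the variance term is at most $2\sum_I\sum_{I^+}f_x(f_x-\bar f_I)^2\lesssim M$. Thus

$$J(\varphi^{\rm coarse})\gtrsim V^2/M.$$

We next bound $W$ in two ways:

$$W^2\lesssim MLD,\qquad W^2\lesssim L^2DV.\tag{9}$$

The first follows from $g_i^2/u_i\le|g_i|$ and Cauchy–Schwarz. For the second, the indices of $I$ with $u_i\ge\bar f_I/2$ contribute at most $2D_I/\bar f_I$. The others have $f_i<\bar f_I/2$, so there are at most $4V_I/\bar f_I^2$ of them, and they contribute at most $2\sqrt{D_IV_I}/\bar f_I$. Since $D_I\le4V_I$, the cell contributes $O(L\sqrt{D_IV_I})$. Summing by Cauchy–Schwarz proves (9).

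Put $J_*=\max\{D^2/(V+M/L),\,V^2/M\}$, so that $V\le\sqrt{J_*M}$. We claim that

$$W^8\lesssim J_*^3k^4n_0,\qquad W^{12}\lesssim J_*^5k^7.\tag{10}$$

If $J_*\ge M/L^2$, then $D^2\le2J_*^{3/2}M^{1/2}$, and the first part of (9) gives $W^8\lesssim k^4J_*^3M$. The two claims follow from $M\lesssim n_0$ and from $M^3\le J_*(ML)^2\lesssim J_*k^2$, respectively.

If $J_*<M/L^2$, then $V\le M/L$ and $D^2\le2J_*M/L$. Now (9) gives

$$W^4\lesssim J_*M^3L,\qquad W^4\lesssim J_*^2M^2L^3.$$

The product of these bounds gives the first claim. The first bound times the square of the second gives the other.

*Conclusion.* There are $O(\Lambda)$ buckets. By (6), either $W_0\ge n_0/(14N)$ or some bucket has $W\gtrsim n_0/(\Lambda N)$. Recall that $n_0\asymp n/\Lambda$.

In the first case, (8) gives $n_0/J\lesssim\Lambda(N+kN^2/n)$. This suffices because $kN^2/n\le\Psi(N)$. Indeed, if $kN\le n$ the left side is at most $N$, and otherwise it is at most each term of the minimum in $\Psi$.

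In the second case, (10) gives

$$\frac{J_*}{n_0}\gtrsim\max\Big\{\frac{(n_0/k)^{4/3}}{(\Lambda N)^{8/3}},\ \frac{(n_0/k)^{7/5}}{(\Lambda N)^{12/5}}\Big\}\gtrsim\frac1{\Lambda^4\Psi(N)}.\qquad∎$$

*Proof of Theorem 2.* At the true candidate, the control and test samples have the same law. Given the pilot, each $T$ is therefore symmetric, independently across groups. A fixed score rejects with probability at most $e^{-G/8}$, and there are $O(k\Lambda)$ scores per arm. Hoeffding's inequality handles the comparison of means. With probability at least $1-\delta/4$, all true candidates survive. Every survivor is then within $16k\sqrt{\Lambda/m}$ of the truth, which proves the first bound.

If some $N\ge1$ satisfies $C\Lambda^5\Psi(N)\le m$, take the largest one. For large $C$, we have $n_0\ge1$, and the data run out with probability at most $\delta/4$.

Suppose the pilot is accurate and $h(\theta_a-\theta)\ge1/N$. Lemma 3 supplies a score with $\rho J\gtrsim m/(\Lambda^5\Psi(N))$, so $\rho J\ge8$. By (7), each group has $T>0$ with probability at least $7/8$. Hence $\theta$ survives with probability at most $e^{-G/32}$. A union bound rejects all such candidates for all arms, except with probability at most $\delta/4$.

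Since $h(-d)=h(d)$, every survivor is within $\omega_\nu(1/N)$ of the truth. ∎

#### 2.2.3 The sufficient and necessary condition

**Corollary 1.** *Let $N\ge1024$ and $CK\log n\le R\le n/5$.*

1. *If $R\le cKm^*$, then $e^*(R)\asymp\sqrt{K/R}$.*
2. *If $R\ge C\Lambda^5Km^*$, then Algorithm 1 with $m=\lfloor R/(4K)\rfloor$ has regret at most $R$ on $\mathcal E(k,N)$ and recovers every effect exactly with probability at least $1-\delta$. In particular, $e^*(R)\le6\delta$.*

*Proof.* With this $m$, (5) bounds the regret by $R$. The sample means from step 1 have error at most $\sqrt{2/m}$, so Theorem 1 gives part 1.

For part 2, note that $\omega_\nu(1/N)=0$ on the class. If $m^*=\Psi(N)$, the second bound of Theorem 2 is zero. If $m^*=k^2$, the first bound is below $1/k$, and all errors are multiples of $1/k$. On the failure event, the error is at most 6. ∎

## 3 Extension to Real-valued Rewards

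Now let the arms be arbitrary real translates of a law $F$, with rewards in $[-1,1]$. For $\sigma\in(0,1]$, let $h_\sigma(x)$ be the squared Hellinger distance between $F*\mathcal N(0,\sigma^2)$ and its translate by $x$. Put $\omega^\sigma_\nu(y)=\sup\{x\ge0:h_\sigma(x)<y\}$. Define $\Psi$ and $\Lambda$ using $k=\lceil1/\sigma\rceil$.

**Theorem 3.** *Given $\sigma$ and $\delta$, there is an estimator based on steps 1–3 of Algorithm 1 with the following property. For every shared-noise instance and every $N\ge1$ with $C\Lambda^7\Psi(N)\le m$, with probability at least $1-\delta$,*

$$\max_{a,b}|\hat\Delta^{(a,b)}-\Delta^{(a,b)}|\le2\,\omega^\sigma_\nu(1/N)+4\sigma.$$

*Proof.* Condition on $\hat a$, and take $F$ to be its law. Put $\tau=\sigma/\sqrt3$ and $\kappa=\sqrt{C_2\Lambda}$. Call a quantity *negligible* if it is $O(e^{-c\kappa^2})$. For large $C_2$, every negligible quantity below is at most $\delta/(100n)$.

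Add to each observation an independent $\mathcal N(0,\tau^2)$ variable conditioned to lie in $[-\kappa\tau,\kappa\tau]$. Use as candidates the multiples of $\delta\sigma/(100n)$ in $[-3,3]$. Moving each true shift to its nearest candidate changes the joint law of the perturbed samples by at most $\delta/10$ in total variation. We may therefore assume that the true shifts are candidates.

For each difference $x$ of two candidates with $|x|\ge\sigma$, let

$$d=\operatorname{sign}(x)\lceil\kappa|x|/\sigma\rceil,\qquad w=x/d\in[\sigma/(2\kappa),\sigma/\kappa].$$

Round a real number $z$ to a random integer $j$ with $|jw-z|\le\kappa\tau$, with probability proportional to $\phi_\tau(jw-z)$. Here $\phi_\tau$ is the $\mathcal N(0,\tau^2)$ density. This rounding commutes with translation by $w$. It therefore sends the perturbed reference law and its translate by $x$ to mass functions $p$ and $p(\cdot-d)$. There is a known $k'=O(\Lambda k)$ such that $p$ is supported in $[-k',k']$ and $|d|\le4k'$.

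The rounding preserves the separation that we need, by a convolution argument as in Peikert (2010). Poisson summation gives, uniformly in $z$ and for $s\ge w$,

$$\sum_jw\,\phi_s(jw-z)=1+O(e^{-2\pi^2s^2/w^2}).$$

Moreover,

$$\phi_\tau(jw-z)\,\phi_\tau(y-jw)=\phi_{\sqrt2\tau}(y-z)\,\phi_{\tau/\sqrt2}\big(jw-\tfrac{y+z}2\big).$$

Both truncations remove negligible mass. Hence adding $\mathcal N(0,\tau^2)$ to $jw$ reproduces $F*\mathcal N(0,\sigma^2)$, or its translate, up to negligible total variation. Since $N\le n$, data processing and the triangle inequality show that

$$h_\sigma(x)\ge1/N\quad\Longrightarrow\quad H^2\big(p,p(\cdot-d)\big)\ge1/(4N).$$

For each candidate $\theta$ and each $x$, subtract $\theta$ from the sample of arm $a$, round the data, and run the score tests for this $d$. At the true candidate, the statistics are again symmetric. If $x=\theta_a-\theta$ satisfies $|x|\ge\sigma$ and $h_\sigma(x)\ge1/N$, then Lemma 3 applies with $(k',4N)$ in place of $(k,N)$. This multiplies $\Psi$ by $O(\Lambda^{7/5})$.

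The number of tests is polynomial in $nk/\delta$, so the union bounds in Theorem 2 hold with a larger $C_1$. With probability at least $1-\delta/2$, the true candidates survive and all survivors are within $\max\{\sigma,\omega^\sigma_\nu(1/N)\}$ of them. Differences of survivors give the stated estimator. ∎

For example, let $K=2$ and let the noise be uniform on an interval of length 1. For small $\sigma$ and $x\ge\sigma\log(1/\sigma)$, the half-line starting $x/2$ beyond its right endpoint shows that $h_\sigma(x)\gtrsim\min\{x,1\}$. Take $\sigma=1/N$ with $N\le\sqrt n$, so that $\Psi(N)\lesssim N$. For a fixed gap and budgets from polylogarithmic up to $\sqrt n$, the error is then $\widetilde O(1/R)$, although the estimator is not told the shape of the noise.

## 4 Discussion

**The role of the horizon.** On $\mathcal E(k,N)$, known noise permits exact recovery with $\widetilde O(N)$ pulls per arm. Unknown noise costs the same when $n\ge kN$. For shorter horizons, $\Psi$ has order $N(kN/n)^{7/5}$ down to $n=k/N^4$, and order $(kN^2/n)^{4/3}$ below that. The two exponents reflect two limits on the smooth blocks in Lemma 2. They must fit on the grid, and their total probability cannot exceed one.

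**Limitations.** The guarantees assume that the arms are exact translates, and they concern a fixed horizon. The two sides of the threshold differ by a factor of order $\Lambda^5$, and the lower bound is proved only for $N\ge1024$. The threshold is a worst case over the class, so particular laws can be easier.

## 5 Concluding Remarks

When the arms share their noise, pulls that incur no regret can improve the rate of inference. On $\mathcal E(k,N)$, no design improves on the worst-case rate $\sqrt{K/R}$ until the budget reaches order $Km^*$. A polylogarithmic factor beyond that, if the horizon allows it, the effects are recovered exactly. It remains open how the threshold changes when the arms are only approximately translates.
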